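# Tight Bounds for Near-Perfect Flow Clustering of Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow ratio of Laenen and Sun measures how well the vertices of a directed graph (digraph) can be arranged in a chain of $k$ clusters, and it never exceeds $k/4$. We ask how close to $k/4$ an efficient algorithm can get if the optimum is at least $(1-\varepsilon)k/4$ and no eigengap is assumed. For every $\varepsilon\le 1/\mathrm{polylog}(n)$, we give a polynomial-time algorithm that loses an $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ fraction. This loss is optimal up to a constant factor: doing better is NP-hard for $\varepsilon=k^{-\alpha}$ with any fixed $0<\alpha<2$, even on a single weighted directed path. In particular, the flow ratio has no efficiently computable Cheeger inequality with polylogarithmic dependence on $k$, unless P = NP. The exponent $2$ is sharp, since for $\alpha>2$ the loss drops to $k^{-\Omega(1)}\log n$.

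## 1 Introduction

Many directed networks carry something from one end to the other, such as goods, people or infections. Their clusters are stages, and the order of the stages is part of what one wants to learn. To capture this, Laenen and Sun [12] defined the *flow ratio* of an ordered partition $S=(S_0,\dots,S_{k-1})$ of a weighted digraph $G$ as
$$
\Phi(S)\triangleq\sum_{j=1}^{k-1}\frac{w(S_j,S_{j-1})}{\mathrm{vol}(S_j)+\mathrm{vol}(S_{j-1})}.
$$
Its maximum $\theta_k(G)$ is at most $k/4$. We measure the distance from this ideal by the *deficits*
$$
\delta(S)\triangleq 1-\tfrac4k\,\Phi(S),\qquad \delta_k(G)\triangleq 1-\tfrac4k\,\theta_k(G).
$$
For a Hermitian Laplacian with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, Laenen and Sun prove $\lambda_1\le\delta_k(G)$, which is the easy half of a Cheeger inequality. They also approximately recover an optimal partition when $\lambda_2/\delta_k(G)$ is large.

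For most clustering objectives the easy half has an algorithmic converse, which needs no eigengap and loses only a square root. Is this true of the flow ratio? For example, a supply chain of $k\ge3$ stages, each passing the same amount to the next, has deficit $1/(3k)$. Given a digraph whose deficit is this small, one would expect to find a partition whose deficit is a power of $1/k$. For large $k$, the right answer turns out to be $\log\log k/\log k$.

**Our contribution.** Let $G$ have $n$ vertices, and suppose that $\delta_k(G)\le\varepsilon$.

- If $\varepsilon\le(\log n)^{-100}$, a partition of deficit $O\big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\big)$ can be found in randomised polynomial time (Theorem 4.6).
- For every fixed $0<\alpha<2$, it is NP-hard to distinguish $\delta_k(G)\le k^{-\alpha}$ from $\delta_k(G)=\Omega\big(\frac{\log\log k}{\log k}\big)$. This holds even for a directed path on $O(k)$ vertices (Theorem 5.2).
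- A partition of deficit $O((k^2\varepsilon)^{1/6}\log n)$ can always be found in polynomial time (Theorem 4.5).

Thus, for $k=n^{\Omega(1)}$ and $\varepsilon=k^{-\alpha}$, the best efficiently achievable deficit is $\Theta(\log\log k/\log k)$ throughout $0<\alpha<2$, unless NP $\subseteq$ BPP. For $\alpha>2$ it is polynomially small.

The function $\log\log/\log$ arises because the flow ratio charges quadratically for differences in volume between consecutive clusters. If $L$ consecutive clusters have small total charge, their volumes lie near a constant vector in Euclidean distance. At this resolution, a fragment of the digraph spanning $L$ clusters has $L^{\Theta(L)}$ possible volume profiles. When $L\log L\ll\log k$, an algorithm can tabulate the profiles, at the price of cutting the chain once every $L$ steps. When $L\log L\gg\log k$, there are enough profiles to name the elements of an NP-hard instance.

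**Related work.** For $k=2$ the problem is MAX DICUT [7, 12]. For general $k$ we know of no earlier guarantee for near-perfect instances without an eigengap, and of no hardness result for them. As Section 3 shows, the recovery theorem of [12] applies only when $\delta_k(G)<1/(96k^3)$. Tyler and Zanetti [20] argue that this theorem does not explain the practical performance of spectral clustering, and analyse a cyclic objective instead. Hermitian clustering of random digraphs is studied in [4].

Cheeger-type guarantees are known for $k$-way conductance [15], for cyclic structure [14, 16], for many nearly periodic components [21], and for a single pair of clusters [17]. None of these objectives requires balancing volumes along a chain. The function $\log\log(1/\varepsilon)/\log(1/\varepsilon)$ also appears, for different reasons, in Zwick's algorithm for Horn-SAT [23].

Our algorithm uses recursive sparse cuts [10], cut improvement by minimum cuts [13], the unique games algorithm of [9], the near-uniqueness of good labellings on expanders (cf. [2]), and the configuration LP of bin packing [11]. Graph decomposition was combined with bin packing in [1, 5]. Our reduction follows the classical encodings of 3-dimensional matching by sums of numbers or vectors [6, 22].

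## 2 Preliminaries

Let $G=(V,E,w)$ be a digraph on $n\ge4$ vertices, with positive rational weights and no loops or isolated vertices. The integer $2\le k\le n$ is part of the input. We write $d_u=d_u^{\rm in}+d_u^{\rm out}$ for the weighted degree and $\mathrm{vol}(X)=\sum_{u\in X}d_u$. The weight of the edges from $X$ to $Y$ is $w(X,Y)$, and $\mathrm{cut}(X,Y)\triangleq w(X,Y)+w(Y,X)$. Logarithms are binary, and $0/0=0$.

A *stack* of height $h$ is a sequence $T=(T_0,\dots,T_{h-1})$ of disjoint, possibly empty vertex sets, called its *levels*. We also write $T$ for their union, and define $\Phi(T)$ as above. An edge from some $T_j$ to $T_{j-1}$ is *forward*, and
$$
\mathrm{leak}(T)\triangleq\mathrm{vol}(T)-2\sum_{j=1}^{h-1}w(T_j,T_{j-1}).
$$
Thus the leak counts the weight of each non-forward edge once for every end it has in $T$. A *pair* is a stack of height $2$ and positive volume. It satisfies $4\Phi(T)=2-2\,\mathrm{leak}(T)/\mathrm{vol}(T)$.

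We use four known results.

**Fact 2.1** (Cheeger's inequality [3]). Given a weighted undirected graph, possibly with loops, and $\phi\in(0,1)$, one can in polynomial time either find a cut of conductance below $\phi$ or certify that every cut has conductance at least $\phi^2/8$.

**Fact 2.2** ([9]). For a weighted unique game with $n$ vertices and $H$ labels, a randomised algorithm finds with high probability a labelling whose violated weight is $O(\log n)$ times the minimum. It runs in time polynomial in $H$ and the input size.

**Fact 2.3** ([19]). There are constants $D$ and $\kappa>0$ for which the following problem is NP-hard. The input is an instance of 3-dimensional matching with $N$ elements in each part, every element lying in at most $D$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\kappa)N$ triples.

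**Fact 2.4** ([18]). In time $\mathrm{poly}(r,2^d,1/\gamma)$ one can list a multiset of $r$-bit strings such that any $d$ bits of a uniformly chosen member are within statistical distance $\gamma$ of uniform.

## 3 The structure of partitions with small deficit

We first split the deficit into local terms. For a partition $S$ let $v_j\triangleq\mathrm{vol}(S_j)$. For $1\le j\le k-1$ let
$$
y_j\triangleq w(S_j,S_{j-1}),\qquad a_j\triangleq y_j/v_{j-1},\qquad b_j\triangleq y_j/v_j,
$$
and set these three quantities to zero for $j\in\{0,k\}$. Define
$$
o_j\triangleq1-b_j-a_{j+1},\qquad
\iota_j\triangleq\frac{(a_j-b_j)^2}{a_j+b_j}.
$$
Here $o_j$ is the fraction of $v_j$ due to non-forward edges, and $o_j=1$ if $S_j$ is empty. The term $\iota_j$ measures imbalance: when $y_j>0$,
$$
\iota_j=\frac{y_j\,(v_j-v_{j-1})^2}{v_jv_{j-1}(v_j+v_{j-1})}.\tag{1}
$$

**Lemma 3.1.** *Every partition satisfies $k\,\delta(S)=\sum_{j=0}^{k-1}(o_j+\iota_j)$.*

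It is therefore harmless to allow empty clusters, as we do. There are at most $k\delta(S)$ of them. Filling one with a vertex from a cluster of size at least two changes at most four terms of $\Phi$, each lying in $[0,1/2]$. So all of them can be filled while multiplying the deficit by at most $9$.

The next lemma explains the threshold $k^{-2}$.

**Lemma 3.2.** *Suppose that $\delta(S)\le\varepsilon$ and $\tau\triangleq3k\sqrt\varepsilon<1$. Then $k$ is even, and each $T=(S_{2i},S_{2i+1})$ is a pair with $\mathrm{leak}(T)\le\tau\,\mathrm{vol}(T)$.*

The recovery guarantee of [12, Theorem 4.4] requires $\lambda_2/\delta_k(G)>192k^3$. Since $\lambda_2\le2$, this forces $\delta_k(G)<1/(96k^3)$. By Lemma 3.2, that guarantee applies only when $k$ is even and the optimum consists of $k/2$ almost disconnected pairs. Above the threshold, long chains appear as well.

**Lemma 3.3.** *Let $H$ be a sufficiently large integer, $k\ge H^2$, and $\delta(S)\le H^{-8}$. Then all but $O(k/H)$ of the clusters can be grouped into disjoint stacks $T$ of consecutive clusters with $\mathrm{leak}(T)=O(\mathrm{vol}(T)/H)$. Each is either a pair or a* tower*, meaning that it has height $H$ and $\mathrm{vol}(T_j)=(1\pm O(1/H))\,\mathrm{vol}(T_0)>0$ for all $j$.*

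Conversely, small leak and nearly equal volumes give a large flow ratio.

**Lemma 3.4.** *For every stack $T$ of height $h$ and every $v>0$,*
$$
4\Phi(T)\ge h-\frac1v\Big(\mathrm{leak}(T)+3\sum_j|\mathrm{vol}(T_j)-v|\Big).
$$

## 4 Algorithm

Section 4.1 describes the main algorithm and a simpler one for deficits below the threshold. Section 4.2 analyses both.

### 4.1 Algorithm Description

**Main algorithm.** Suppose that $k^{-3}\le\varepsilon\le(\log n)^{-100}$ and that $\varepsilon$ is below a small absolute constant. Set
$$
K\triangleq\lceil\varepsilon^{-1/100}\rceil,\qquad L\triangleq\max\{l\in\mathbb N:l^{8l}\le K\},\qquad h\triangleq L^2,\qquad H\triangleq hK^{10}.
$$
Then $\log n\le K$, $\varepsilon\le H^{-8}$, $H^2\le k$, and $L=\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The algorithm breaks $G$ into pieces of height $L$ and reassembles them into balanced stacks of height $h$.

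*(1) Atoms.* Partition $V$ into well-connected sets, called *atoms*, using Lemma 4.1 below with $\phi=K^{-2}$.

*(2) Labels.* In each atom, apply Fact 2.2 to the constraints $\ell(u)=\ell(u')+1\pmod H$, one for each edge $(u,u')$ inside the atom. This gives a labelling $\ell:V\to\mathbb Z_H$.

*(3) Pieces.* Fix $\rho\in\{0,\dots,L-1\}$. For each atom $A$ and each $r\in\mathbb Z_H$ with $r\equiv\rho\pmod L$, form the stack $P$ with levels $P_i=\{u\in A:\ell(u)=r+i\}$ for $0\le i<L$. The nonempty stacks so obtained are the *pieces*. A piece is a *dipole* if two of its consecutive levels form a pair $Q$ with $\mathrm{leak}(Q)\le\mathrm{vol}(Q)/L$.

*(4) Types.* The *type* $t$ of a piece $P$ records:

- its scale $s_t$, the power of two with $s_t\le\mathrm{vol}(P)<2s_t$;
- its level volumes $p_{t,0},\dots,p_{t,L-1}$ and its leak $q_t$, each rounded down to a multiple of $s_t/L^2$;
- whether it is a dipole.

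Each scale has at most $2(2L^2)^{L+1}\le K$ types. Let $n_t$ be the number of pieces of type $t$, and ignore types with $n_t=0$.

*(5) Blocks.* A *unit* is a number $v=2^a(1+i/L)$, with integers $a$ and $0\le i<L$, lying between $\frac12\min_ud_u$ and $\mathrm{vol}(V)$. Let $\hat v$ be the power of two in $(v/(2L^2),v/L^2]$, and let $m_{t,v}\triangleq\max\{1,\hat v/s_t\}$. Type $t$ is *plentiful* for $v$ if $n_t\ge Km_{t,v}$.

A *bundle* for $v$ is a plentiful type $t$ together with an offset $r\in\{0,\dots,h-L\}$. It uses $m_{t,v}$ pieces of type $t$, has leak $m_{t,v}q_t$, and adds $m_{t,v}p_{t,i}$ to the *load* of level $r+i$. For a unit $v$ and a multiset $B$ of its bundles, with total leak $q(B)$, define
$$
\mathrm{val}(B)\triangleq h-\frac1v\Big(q(B)+3\sum_{j=0}^{h-1}|\mathrm{load}_j(B)-v|\Big).
$$
We call $B$ (with its unit) a *block* if $\mathrm{val}(B)>0$. Let $n_t(B)$ be the number of pieces of type $t$ that it uses.

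*(6) Packing.* Solve the following linear program in nonnegative variables, where $z_t=0$ unless $t$ is a dipole type:
$$
\begin{aligned}
\text{maximise}\quad&\textstyle\sum_B\mathrm{val}(B)\,x_B+2\sum_tz_t\\
\text{subject to}\quad&\textstyle h\sum_Bx_B+2\sum_tz_t\le k-1,\\
&\textstyle\sum_Bn_t(B)\,x_B+z_t\le n_t\quad\text{for every type }t.
\end{aligned}\tag{2}
$$
Round the solution to a partition by Lemma 4.4. Run steps (3)–(6) for every $\rho$, and return the best partition.

**Algorithm below the threshold.** For $W\subseteq V$, let $Q(W)$ be the stack whose level $1$ is $\{u\in W:d_u^{\rm out}\ge d_u^{\rm in}\}$ and whose level $0$ is the rest of $W$. Compute atoms with $\phi=\Theta((k^2\varepsilon)^{1/6})$. Select the $k/2$ atoms $A$ with the smallest ratios $\mathrm{leak}(Q(A))/\mathrm{vol}(A)$, and add all remaining vertices to the selected atom of largest volume. Return the concatenation of the pairs $Q(W)$ over the resulting $k/2$ sets $W$.

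### 4.2 Analysis

The flow ratio gives a tiny cluster the same importance as a huge one. A decomposition that cuts few edges overall is therefore not enough. We need one that cuts few edges inside *every* set with a small boundary. For $T\subseteq V$, let $T^*$ be the union of the atoms $A$ with $\mathrm{vol}(A\cap T)>\mathrm{vol}(A)/2$. Disjoint sets $T$ have disjoint sets $T^*$.

**Lemma 4.1.** *Given $\phi\in(0,1)$, one can partition $V$ into atoms in polynomial time so that:*

1. *for every atom $A$ and $X\subseteq A$, we have $\mathrm{cut}(X,A\setminus X)\ge\frac{\phi^2}8\min\{\mathrm{vol}(X),\mathrm{vol}(A\setminus X)\}$;*
2. *for every $T\subseteq V$, we have $\mathrm{vol}(T\triangle T^*)\le8\phi^{-2}\,\mathrm{cut}(T,V\setminus T)$;*
3. *for every $T\subseteq V$, the edges inside $T$ that join different atoms have total weight at most $(\mathrm{cut}(T,V\setminus T)+\phi\,\mathrm{vol}(T))\log n$.*

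Fix an optimal partition and the pairs and towers given by Lemma 3.3. We condition on the success of step (2). The labels then recover the levels of each of these stacks, up to one shift per atom.

**Lemma 4.2.** *Let $T$ be one of these pairs or towers. There are shifts $\sigma_A\in\mathbb Z_H$ for the atoms $A\subseteq T^*$, and a set $X_T\supseteq T\triangle T^*$ of volume $O(\mathrm{vol}(T)/K)$, such that $\ell(u)=j+\sigma_A$ for all $u\in(A\cap T_j)\setminus X_T$.*

*Call an edge* faithful *if it is forward in $T$, has no end in $X_T$, and lies inside one atom. The edges that touch $T^*$ and are not faithful have total weight $O(\mathrm{vol}(T)/K)$.*

The algorithm knows neither the shifts nor which atoms belong together. The next two lemmas show that the linear program makes up for this.

**Lemma 4.3.** *For some $\rho$, the optimum of (2) is at least $k-O(k/L)$.*

**Lemma 4.4.** *In polynomial time one can compute the optimum $\mathrm{OPT}$ of (2) and a $k$-way partition $S$ with $4\Phi(S)\ge\mathrm{OPT}-O(k/L)$.*

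We obtain the following two guarantees. In both, the input is $(G,k,\varepsilon)$ with $\varepsilon>0$ and $\delta_k(G)\le\varepsilon$.

**Theorem 4.5.** *A partition of deficit $O((k^2\varepsilon)^{1/6}\log n)$ can be computed in polynomial time.*

**Theorem 4.6.** *If $\varepsilon\le(\log n)^{-100}$, then a randomised polynomial-time algorithm returns, with high probability, a $k$-way partition $S$ with*
$$
\Phi(S)\ge\frac k4\left(1-O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)\right).
$$

## 5 Hardness

We reduce from Fact 2.3. The parameters of this section are independent of those in Section 4.

**Construction.** Fix $\eta\in(0,2)$. Let $\mathcal F$ be the set of triples, and let $\deg(x)$ be the number of triples containing the element $x$. We may assume that $\deg(x)\ge1$ for all $x$ and, by taking disjoint copies, that $N$ is large in terms of $\eta$. Set
$$
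M\triangleq2N^{\lceil3/\eta\rceil},\qquad k\triangleq(N+1)M,\qquad n\triangleq(3N+|\mathcal F|+1)M\le(D+3)k,
$$
$$
B\triangleq\Big\lceil\frac{4(D+3)}\kappa\Big\rceil,\qquad L\triangleq\Big\lceil\frac{5(B+2)\log n}{\log\log n}\Big\rceil,\qquad R\triangleq\Big\lceil \frac M{L^2}\Big\rceil .
$$
Let $p$ be the power of two in $(\sqrt L/2,\sqrt L]$. For $0\le t\le M$, define the base weights
$$
\beta_t\triangleq1-(-1)^t\max\Big\{0,\;1-\frac{\min\{t,M-t\}}R\Big\}.
$$
They equal $1$ for $R\le t\le M-R$, vanish only at $t=0$ and $t=M$, and satisfy $|\beta_t+\beta_{t+1}-2|\le1/R$. Their slow alternation lets a chain start and stop with almost no imbalance.

For every element $x$ and $R\le t\le M-R$, we will choose a perturbation $g_{x,t}\in\{0,\frac1{6p},\dots,\frac{p-1}{6p}\}$. For other $t$, set $g_{x,t}=0$.

The digraph $G_0$ has one *strand* $I$ for each element $x$, one for each triple $e$, and one extra strand $*$. Strand $I$ is a directed path on the vertices $(I,t)$ for $0\le t<M$. Its edge from $(I,t)$ to $(I,t-1)$ has weight $w_{I,t}$, where
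$$
w_{x,t}\triangleq\beta_t+g_{x,t},\qquad w_{e,t}\triangleq\beta_t-\sum_{x\in e}g_{x,t},\qquad w_{*,t}\triangleq\beta_t+\sum_x(\deg(x)-1)\,g_{x,t}.
$$

**Choosing the perturbations.** The perturbations cancel when a triple is placed alongside its three elements. We need all approximate cancellations among a few strands to be of this kind.

Call $(I,t)$ *central* if $I\ne*$ and $R\le t<M-R$. A central vertex has one incoming and one outgoing edge, both of weight in $[1/2,7/6]$. For a vertex set $U$, write $U+s\triangleq\{(I,t+s):(I,t)\in U\}$. Call $U$ *admissible* if $1\le|U|\le B$ and $U,U+1,\dots,U+L$ consist of central vertices. Call $U$ *closed* if all the integers
$$
c_{x,t}(U)\triangleq\mathbf 1[(x,t)\in U]-|\{e\ni x:(e,t)\in U\}|
$$
are zero.

**Lemma 5.1.** *In deterministic polynomial time one can choose the perturbations so that every admissible set $U$ that is not closed satisfies*
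$$
\sum_{s=1}^L\big(\mathrm{vol}(U+s)-\mathrm{vol}(U+s-1)\big)^2\ge\frac1{288}.
$$

Together with Lemma 3.1, this yields a lower bound that matches Theorem 4.6.

**Theorem 5.2.** *There is a constant $c>0$ such that, for every fixed $\eta\in(0,2)$, it is NP-hard to distinguish*
$$
\delta_k(G)\le k^{-2+\eta}\qquad\text{from}\qquad\delta_k(G)\ge c\,\frac{\log\log k}{\log k}.
$$
*This holds even if $G$ is a single directed path on $O(k)$ vertices with polynomially bounded integer weights.*

**Corollary 5.3.** *Let $C,a,\eta>0$ be constants. Unless P = NP, no polynomial-time computable quantity $\Lambda(G,k)\ge0$ satisfies $\Lambda\le\delta_k(G)\le C\,(k^{2-\eta}\Lambda)^a$ for all $G$ and $k$.*

For instance, no efficient relaxation can satisfy $\Lambda\le\delta_k(G)\le O(k^{0.99}\sqrt\Lambda)$, unless P = NP.

## 6 Broader Impact

This work is theoretical, and our algorithm is not meant for practical use. For users of the flow ratio, it shows that the normalisation by volumes is itself a source of intractability, even when every edge agrees with an obvious order. Our guarantees concern the objective value, since without an eigengap the optimal partition need not be unique. We have not optimised the exponents $100$ and $1/6$, and we do not determine the best loss for $\varepsilon>(\log n)^{-100}$.

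## A Omitted details from Section 3

**Proof of Lemma 3.1.** For $1\le j\le k-1$ we have
$$
\frac{4y_j}{v_j+v_{j-1}}=\frac{4a_jb_j}{a_j+b_j}=a_j+b_j-\iota_j.
$$
Moreover, $\sum_{j=1}^{k-1}(a_j+b_j)=k-\sum_{j=0}^{k-1}o_j$ and $\iota_0=0$. Summing gives $4\Phi(S)=k-\sum_j(o_j+\iota_j)$. ∎

For the next two proofs, put $(a_j',b_j')=(a_j,b_j)$ for even $j$ and $(a_j',b_j')=(1-a_j,1-b_j)$ for odd $j$. Since $a_j+b_j\le2$, the sequence $b_0',a_1',b_1',a_2',\dots,a_k'$ has increments
$$
|a_{j+1}'-b_j'|=o_j,\qquad|b_j'-a_j'|\le\sqrt{2\iota_j}.\tag{3}
$$

**Proof of Lemma 3.2.** The sequence starts at $b_0'=0$. By (3), Lemma 3.1 and Cauchy–Schwarz, all its terms are at most $k\varepsilon+k\sqrt{2\varepsilon}\le\tau$. If $k$ were odd, then $a_k'=1>\tau$, a contradiction. For odd $j$ we get $a_j,b_j\ge1-\tau>0$. Hence $y_j>0$ and $2y_j\ge(1-\tau)(v_{j-1}+v_j)$. ∎

**Proof of Lemma 3.3.** Split the indices into windows of length $H$ and a remainder of fewer than $H$ indices. Discard the remainder, and every window in which $\sum(o_j+\iota_j)>H^{-6}$. By Lemma 3.1 there are at most $k/H^2$ such windows, so at most $H+k/H\le2k/H$ indices are discarded.

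Consider a remaining window $\{i,\dots,i+H-1\}$, and let $J=\{i+1,\dots,i+H-1\}$. By (3), the numbers $a_j',b_j'$ with $j\in J$ lie in an interval of length at most $H^{-6}+\sqrt{2H^{-5}}\le1/H$.

Suppose that $\min\{a_j,b_j\}<1/H$ for some $j\in J$. Then every $l\in J$ of the opposite parity has $a_l,b_l\ge1-2/H$. Each corresponding pair $(S_{l-1},S_l)$ has leak at most $2/H$ times its volume. These pairs cover all but at most two clusters of the window.

Otherwise, every $j\in J$ satisfies
$$
\Big|\frac{v_j}{v_{j-1}}-1\Big|=\frac{|a_j-b_j|}{b_j}\le\sqrt2\,H^{-2}.
$$
All volumes in the window are then $(1\pm O(1/H))v_i>0$, so the window is a tower. Its leak is $y_i+y_{i+H}+\sum_{j=i}^{i+H-1}o_jv_j=O(v_i)$. ∎

**Proof of Lemma 3.4.** Use $v_j$ and $y_j$ for the levels of $T$. Since $y_j\le(v_j+v_{j-1})/2$,
$$
\Big|\frac{y_j}{v_j+v_{j-1}}-\frac{y_j}{2v}\Big|\le\frac{|v_j-v|+|v_{j-1}-v|}{4v}.
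$$
Summing over $j$ gives
$$
4\Phi(T)\ge\frac{\mathrm{vol}(T)-\mathrm{leak}(T)}v-\frac2v\sum_j|v_j-v|.
$$
The claim follows from $\mathrm{vol}(T)\ge hv-\sum_j|v_j-v|$. ∎

## B Omitted details from Section 4

**Proof of Lemma 4.1.** We split sets recursively, starting from $V$. For the current set $A$, ignore edge directions, add loops to restore the degrees $d_u$, and apply Fact 2.1. If it certifies statement 1, or if $|A|=1$, then $A$ becomes an atom.

Otherwise we obtain a cut of conductance below $\phi$. Let $X_0$ be a side with at most $|A|/2$ vertices. By a minimum cut computation, find $X\subseteq X_0$ minimising
$$
f(X)\triangleq\mathrm{cut}(X,A\setminus X)-\phi\,\mathrm{vol}(X).
$$
Since $f(X)\le f(X_0)<0$, the set $X$ is nonempty. Recurse on $X$ and $A\setminus X$. There are fewer than $n$ splits, and statement 1 holds at the end.

For statement 2, note that
$$
\mathrm{vol}(T\triangle T^*)=\sum_A\min\{\mathrm{vol}(A\cap T),\mathrm{vol}(A\setminus T)\},
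$$
and apply statement 1 to each $A\cap T$.

For statement 3, consider one split. The inequality $f(X)\le f(X\setminus T)$ gives
$$
\begin{aligned}
\mathrm{cut}(X\cap T,A\setminus X)&\le\mathrm{cut}(X\cap T,X\setminus T)+\phi\,\mathrm{vol}(X\cap T)\\
&\le\sum_{u\in X\cap T}\big(\mathrm{cut}(\{u\},V\setminus T)+\phi\,d_u\big).
\end{aligned}
$$
The left side includes every edge inside $T$ that this split separates. Since $|X|\le|A|/2$, each vertex belongs to $X$ in at most $\log n$ splits. Summing over the splits proves the statement. ∎

**Proof of Lemma 4.2.** Write $\nu=\mathrm{vol}(T)$. We have $\mathrm{cut}(T,V\setminus T)\le\mathrm{leak}(T)=O(\nu/H)$, so Lemma 4.1 gives $\mathrm{vol}(T\triangle T^*)=O(K^4\nu/H)$.

Define $\ell_0(u)=j$ for $u\in T_j$, and $\ell_0(u)=0$ for $u\notin T$. Inside the atoms of $T^*$, the labelling $\ell_0$ violates weight at most
$$
\mathrm{leak}(T)+\mathrm{vol}(T^*\setminus T)=O(K^4\nu/H).
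$$
By Fact 2.2 and $\log n\le K$, the labelling $\ell$ violates weight $O(K^5\nu/H)$ there.

Divide each atom $A\subseteq T^*$ into classes according to the value of $\ell-\ell_0$ in $\mathbb Z_H$. An edge between two classes is violated by $\ell$ or by $\ell_0$. Let $\sigma_A$ be the value on a class of largest volume. Every other class has at most half the volume of $A$. By statement 1 of Lemma 4.1, the other classes of all these atoms have total volume $O(K^9\nu/H)=O(\nu/K)$. Let $X_T$ be their union with $T\triangle T^*$.

An edge that touches $T^*$ and is not faithful is of one of three kinds. It touches $X_T$, or it is a non-forward edge touching $T$, or it lies inside $T$ and joins two atoms. The first kind weighs $O(\nu/K)$ and the second $O(\nu/H)$. By statement 3 of Lemma 4.1, the third weighs $O(\nu/H+\nu/K^2)\cdot K=O(\nu/K)$. ∎

**Proof of Lemma 4.3.** *Choice of $\rho$.* Let $\rho$ be uniformly random. A faithful edge is a forward edge of a piece with probability $1-1/L$. By Lemma 4.2, for every tower $T$ the quantity
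$$
\lambda_T\triangleq\frac1{\mathrm{vol}(T)}\sum_{P\subseteq T^*}\mathrm{leak}(P)
$$
has expectation $O(1/L)$.

Now let $T$ be a pair. For each atom $A\subseteq T^*$, let $Q_A$ be the stack formed by the vertices of $A$ with labels $\sigma_A$ and $\sigma_A+1$. Every faithful edge is forward in some $Q_A$. So these stacks have total leak $O(\mathrm{vol}(T)/K)$, and their total volume is at least $\mathrm{vol}(T\setminus X_T)\ge\mathrm{vol}(T)/2$. One of them is therefore a pair with $\mathrm{leak}(Q_A)\le\mathrm{vol}(Q_A)/L$. With probability at least $1-1/L$ it lies in a single piece, which is then a dipole.

Hence we can fix $\rho$ such that
$$
\sum_{\text{towers }T}H\lambda_T+\big|\{\text{pairs }T:T^*\text{ contains no dipole}\}\big|=O(k/L).\tag{4}
$$

*Placing the pieces of a tower.* Fix a tower $T$, and let $v$ be the largest unit not exceeding $\mathrm{vol}(T_0)$. Then $|\mathrm{vol}(T_j)-v|=O(v/L)$ for all $j$. Place each vertex $u$ of each atom $A\subseteq T^*$ at position $\ell(u)-\sigma_A\in\mathbb Z_H$. The levels of a piece occupy $L$ cyclically consecutive positions.

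Let $Y_j$ be the volume at position $j$. Every vertex of $T_j\setminus X_T$ is at position $j$, so
$$
\sum_{j\in\mathbb Z_H}|Y_j-v|=O(Hv/L).\tag{5}
$$

*Discarding pieces.* Cut $\mathbb Z_H$ into $H/h$ intervals of length $h$. We discard four kinds of pieces. Each kind has total volume $O(Hv/L)$, so (5) is preserved.

1. Pieces whose $L$ positions do not lie in one interval. They are confined to at most $2L\cdot H/h=2H/L$ positions, and (5) bounds the volume there.
2. Pieces of volume above $4Lv$. A piece has volume at most $2Lv$ outside $X_T$, so these have total volume at most $2\,\mathrm{vol}(X_T)$.
3. Pieces of volume below $v/n$. These have total volume at most $v$.
4. Remaining pieces whose type is not plentiful for $v$. Only $O(\log(nL))=O(K)$ scales remain, with at most $K$ types each. Each such type has total volume at most $Km_{t,v}\cdot2s_t\le8KLv$. The total is $O(K^3Lv)$.

Next, replace the level volumes of each surviving piece by the rounded values $p_{t,i}$. This removes at most a $1/L$ fraction of its volume, so (5) still holds for the updated $Y_j$.

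*Sampling bundles.* Treat the surviving pieces independently. With probability $1/m_{t,v}$, replace a piece of type $t$ by a bundle of type $t$ in the same place, and otherwise delete it. In expectation this preserves the number of pieces used of each type, the rounded leak, and each load $Y_j$.

If $m_{t,v}=1$, nothing is random. If $m_{t,v}>1$, then $m_{t,v}p_{t,i}\le2\hat v$. So the new load $\widetilde Y_j$ has variance at most $2\hat vY_j$. By Cauchy–Schwarz and $\hat v\le v/L^2$,
$$
\mathbb E\sum_j|\widetilde Y_j-Y_j|\le\Big(2\hat vH\sum_jY_j\Big)^{1/2}=O(Hv/L).
$$
The $H/h$ intervals now carry multisets of bundles whose expected total value is at least $H-O(H\lambda_T+H/L)$. Dropping those of non-positive value can only increase the total, and leaves only blocks.

*The solution.* Let $x_B$ be the expected number of copies of $B$ produced by all towers. For each pair $T$, choose one dipole in $T^*$ if there is one, and let $z_t$ count the chosen dipoles of type $t$.

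The sets $T^*$ are disjoint, so the type constraints of (2) hold. Also $h\sum x_B+2\sum z_t\le k$. By Lemma 3.3 and (4), the objective is at least $k-O(k/L)$. Multiplying the solution by $1-1/k$ makes it feasible. ∎

**Proof of Lemma 4.4.** *Size of a block.* A piece of type $t$ has rounded volume at least $s_t(1-1/L)\ge s_t/2$. So a bundle has total load at least $\hat v/2\ge v/(4L^2)$. A block has positive value, hence total load at most $2hv$. It therefore contains at most $8L^4$ bundles, and the scales of the pieces it uses sum to at most $4hv$.

*Solving the program.* The dual of (2) has variables $\mu,\pi_t\ge0$. Apart from polynomially many constraints for the dipole types, it requires
$$
\mathrm{val}(B)-\sum_t\pi_tn_t(B)\le h\mu\qquad\text{for every block }B.
$$
To separate these constraints, consider each of the polynomially many units $v$. We maximise the left side over all multisets of bundles whose loads are at most $2hv$. If the maximum exceeds $h\mu\ge0$, the maximiser has positive value and is a block.

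Loads are multiples of $\hat v/L^2$, so each takes at most $4L^6+1$ values. We sweep through the levels, keeping as state the current level $j$ and the loads of levels $j,\dots,j+L-1$. There are two kinds of transition:

- add a bundle of type $t$ with offset $j$ (if $j\le h-L$), at cost $m_{t,v}(q_t/v+\pi_t)$;
- move to level $j+1$, at cost $3|\mathrm{load}_j-v|/v$.

This is a shortest path problem in an acyclic graph with at most $(h+1)(4L^6+1)^L\le(h+1)K$ states, and $K\le n$. The ellipsoid method [8] thus yields polynomially many blocks to which (2) can be restricted without changing its optimum. Let $(x,z)$ be a basic optimal solution of the restricted program.

*Rounding.* The number of positive variables is at most the number of tight constraints in (2). Call a type *exhausted* if $\sum_Bn_t(B)x_B=n_t$. A type whose constraint is tight is exhausted or has $z_t>0$. So if $e$ types are exhausted, at most $e+1$ of the $x_B$ are positive.

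A bundle of type $t$ uses at most $n_t/K$ pieces. Hence each exhausted type accounts for at least $K$ bundles, counted with the weights $x_B$. The total weighted number of bundles is at most $8L^4k/h=8L^2k$, so $e\le8L^2k/K$. Rounding every $x_B$ down therefore loses value at most $h(1+8L^2k/K)=O(k/L)$.

*Building the partition.* For each $B$, build $\lfloor x_B\rfloor$ stacks of height $h$ by overlaying distinct actual pieces as $B$ prescribes. Forward edges of a piece stay forward, so the leak of such a stack is at most the sum of the leaks of its pieces. For a piece of scale $s$, rounding changed the level volumes by at most $s/L$ in total and the leak by at most $s/L^2$. By Lemma 3.4, each stack satisfies
$$
4\Phi\ge\mathrm{val}(B)-4h\,(3/L+1/L^2)\ge\mathrm{val}(B)-16h/L.
$$
At least $\lceil z_t\rceil$ pieces of each type $t$ are still unused. From them take $\lfloor\sum_tz_t\rfloor$ dipoles, each of which supplies a pair with $4\Phi\ge2-2/L$.

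Concatenate all these stacks and pairs, which have at most $k-1$ levels in total. Pad with empty clusters, and put all unused vertices in the last cluster. The additional terms of $\Phi$ are nonnegative, so $4\Phi(S)\ge\mathrm{OPT}-O(k/L)$. ∎

**Proof of Theorem 4.5.** Let $\tau=3k\sqrt\varepsilon$, so that $\phi=\Theta(\tau^{1/3})$, and let $\lambda=\phi\log n$. We may assume that $\lambda$ is below a small constant, since otherwise any partition will do. By Lemma 3.2, $k$ is even and $V$ splits into $k/2$ pairs $T$ with $\mathrm{leak}(T)\le\tau\,\mathrm{vol}(T)$.

Put $\mu(W)\triangleq\sum_{u\in W}\min\{d_u^{\rm in},d_u^{\rm out}\}$. In a pair, all edges entering level $1$ or leaving level $0$ are non-forward, and every non-forward edge inside the pair is of this form. Hence $\mu(T)\le\mathrm{leak}(T)$ for every pair $T$, which gives $\mu(V)\le\tau\,\mathrm{vol}(V)$. For the same reason,
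$$
\mathrm{leak}(Q(W))\le\mathrm{cut}(W,V\setminus W)+2\mu(W).\tag{6}
$$
Fix one of the $k/2$ pairs $T$. An edge on the boundary of an atom $A\subseteq T^*$ touches $T^*\setminus T$, or crosses the boundary of $T$, or lies inside $T$ and joins two atoms. Also $\mu(T^*)\le\mu(T)+\mathrm{vol}(T^*\setminus T)$. So (6) and Lemma 4.1 give
$$
\sum_{A\subseteq T^*}\mathrm{leak}(Q(A))=O\big(\tau/\phi^2+(\tau+\phi)\log n\big)\,\mathrm{vol}(T)=O(\lambda)\,\mathrm{vol}(T).
$$
Lemma 4.1 also gives $\mathrm{vol}(T^*)\ge\mathrm{vol}(T)/2$. Thus each $T^*$ contains an atom with ratio $O(\lambda)$, and all $k/2$ selected atoms have ratio $O(\lambda)$.

Let $W$ be the enlarged set. It has the largest volume among the $k/2$ final sets, so $\mathrm{vol}(W)\ge2\,\mathrm{vol}(V)/k$. Its boundary edges are boundary edges of the other selected atoms. By (6), $\mathrm{leak}(Q(W))=O(\lambda)\,\mathrm{vol}(V)$, so the ratio of $W$ is $O(k\lambda)$. Finally, $k-4\Phi$ is at most twice the sum of the $k/2$ ratios, which is $O(k\lambda)$. ∎

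**Proof of Theorem 4.6.** If $\varepsilon$ exceeds a small absolute constant, any partition will do. If $\varepsilon<k^{-3}$, then $k^2\varepsilon<\varepsilon^{1/3}$, and Theorem 4.5 gives deficit $O(\varepsilon^{1/18-1/100})$, which suffices. Otherwise the main algorithm applies. It runs in polynomial time because $H\le k$, and by Lemmas 4.3 and 4.4 its output has deficit $O(1/L)$. ∎

## C Omitted details from Section 5

**Proof of Lemma 5.1.** First choose the perturbations independently and uniformly. Fix an admissible set $U$ that is not closed. For $1\le s\le L$ we have
$$
\Delta_s\triangleq\mathrm{vol}(U+s)-\mathrm{vol}(U+s-1)=\sum_{x,t}c_{x,t}(U)\,(g_{x,t+s+1}-g_{x,t+s-1}).
$$
Choose $(x^*,t^*)$ with $c_{x^*,t^*}(U)\ne0$ and $t^*$ as large as possible. Reveal the $g_{x,t}$ in order of increasing $t$, with $x^*$ last for each $t$. The last variable on which $\Delta_s$ depends is $g_{x^*,t^*+s+1}$, and its coefficient is a nonzero integer.

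Given all earlier variables, $\Delta_s$ therefore takes $p$ equally likely values that are at least $1/(6p)$ apart. So $|\Delta_s|<1/(12p)$ with conditional probability at most $1/p$. The probability that this happens for at least $L/2$ indices $s$ is at most
$$
2^Lp^{-L/2}\le2^{3L/2}L^{-L/4}\le n^{-B-2}
$$
for large $n$, by the choice of $L$. Outside this event, $\sum_s\Delta_s^2\ge L/(288p^2)\ge1/288$.

The event depends on at most $3B(L+2)\log p=O(\log n)$ random bits. Draw the bits instead from the polynomial-size multiset of Fact 2.4, with $\gamma=n^{-B-2}$. Each set $U$ then fails with probability at most $2n^{-B-2}$. There are at most $n^B$ sets $U$, so some string in the multiset works for all of them. We find it by checking every string against every $U$. ∎

**Proof of Theorem 5.2.** We analyse $G_0$ with the perturbations of Lemma 5.1, and then connect its strands.

*Completeness.* Suppose that there is a perfect matching. Group each of its $N$ triples with its three elements. Put the strand $*$ and all unused triples in one further group. Each element $x$ lies in $\deg(x)-1$ unused triples, so the perturbations cancel in every group.

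Turn each group into a stack of height $M$ according to the coordinate $t$, and concatenate the stacks. This gives $k$ nonempty clusters, and every edge is forward, so all $o_j$ vanish.

In a group of $m$ strands we have $y_t=m\beta_t$ and $v_t=m(\beta_t+\beta_{t+1})$. By (1), $\iota_t=O(R^{-2})$, and $\iota_t=0$ for all but $O(R)$ values of $t$. Lemma 3.1 gives
$$
\delta_k(G_0)=O\Big(\frac1{RM}\Big)=O\Big(\frac{L^2N^2}{k^2}\Big)\le\frac12k^{-2+\eta},
$$
where we used that $N\le k^{\eta/3}$ and $N$ is large.

*Soundness.* Suppose that every matching has at most $(1-\kappa)N$ triples, and let $S$ be any $k$-way partition. Call an index $j$ *regular* if $j+L<k$, $|S_j|\le B$, and $S_j,\dots,S_{j+L}$ contain only central vertices.

There are at most $M+2Rn/M=O(k/N+k/L^2)$ non-central vertices, and $L=o(N)$. So the number of irregular indices is at most
$$
L+\frac nB+(L+1)\cdot O\Big(\frac kN+\frac k{L^2}\Big)\le\frac{\kappa k}4+o(k)\le\frac{\kappa k}2.
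$$
Let $\zeta\triangleq1/(15000B^3)$. Call a regular index $j$ *cheap* if $\sum_{i=j}^{j+L}(o_i+\iota_i)<\zeta$. We claim that $U=S_j$ is nonempty and closed whenever $j$ is cheap.

The set $U$ is nonempty because $o_j<1$. We show by induction that $S_{j+s}=U+s$ for $0\le s\le L$. Assume this for some $s<L$.

- If the edge entering a vertex of $S_{j+s}$ were not forward, then $o_{j+s}\ge\frac{1/2}{7B/3}>\zeta$. Hence $S_{j+s+1}\supseteq U+s+1$.
- If $S_{j+s+1}$ had $m\ge1$ further vertices, their outgoing edges would not be forward. Then $o_{j+s+1}\ge\frac{m/2}{7(B+m)/3}>\zeta$.

This completes the induction, and shows that $U$ is admissible. For $1\le s\le L$, equation (1) gives
$$
\iota_{j+s}\ge\frac{\Delta_s^2/2}{2(7B/3)^3}\ge\frac{\Delta_s^2}{51B^3}.
$$
If $U$ were not closed, Lemma 5.1 would give $\sum_s\iota_{j+s}\ge1/(288\cdot51B^3)>\zeta$. This proves the claim.

A nonempty closed set contains some vertex $(e,t)$ together with $(x,t)$ for all three $x\in e$. Choose one such $(e,t)$ for each cheap index. For a fixed $t$, the triples chosen by different indices are disjoint, because each vertex $(x,t)$ lies in only one cluster. They form a matching, so there are at most $(1-\kappa)NM\le(1-\kappa)k$ cheap indices in total.

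At least $\kappa k/2$ indices are therefore regular and not cheap. Each $i$ lies in at most $L+1$ of the windows $\{j,\dots,j+L\}$, so Lemma 3.1 yields
$$
\delta(S)\ge\frac{\kappa\zeta}{2(L+1)}=\Omega\Big(\frac{\log\log k}{\log k}\Big).
$$

*A single path.* Order the strands, and join the end of each to the start of the next by an edge of weight $k^{-3}$. Every vertex of $G_0$ has degree at least $1$ and receives at most one new edge. In each term of $\Phi$, the numerator and the denominator thus grow by at most $k^{-3}$ times the old denominator. The deficit of any partition changes by at most $4k^{-3}$, which preserves the gap. Multiplying all weights by $6pRk^3$ makes them polynomially bounded integers. ∎

**Proof of Corollary 5.3.** We may assume $\eta<2$. Apply Theorem 5.2 with $\eta/2$. In its first case, $\Lambda\le k^{-2+\eta/2}$. Conversely, this inequality implies $\delta_k(G)\le Ck^{-a\eta/2}$, which excludes the second case for large $k$. Computing $\Lambda$ would therefore distinguish the two cases. ∎
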